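# On strong duality in semi-infinite programming without convexity

Claude

*Autonomous unpublished manuscript*

A convex semi-infinite program with lower semicontinuous data is known to have no duality gap if its solution set is the sum of a nonempty bounded set and a linear subspace. We show that this is the convex case of a topological theorem. Suppose that the Lagrangians are lower semicontinuous on $\mathbb{R}^n$ and that the solution set has nonzero cohomology with compact supports, i.e., its complement is not acyclic. Then the level sets of suitable Lagrangians change their compactly supported cohomology arbitrarily close to the optimal value. Hence there is no duality gap if no Lagrangian undergoes such a change above its infimum. Convex Lagrangians have this property, and so do many nonconvex ones. In the class of all problems with this property, no weaker condition on the topological type of the solution set is sufficient.

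*Keywords:* Semi-infinite programming; Nonconvex optimization; Lagrangian duality; Cohomology with compact supports; Critical values; Minimax problems

## 1. Introduction

This article is concerned with the semi-infinite programming problem (SIP)

$$\operatorname*{Min}_{x\in\mathbb{R}^n} f(x)\quad\text{subject to}\quad g(x,\omega)\le 0,\quad \omega\in\Omega, \tag{1.1}$$

with $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ and $g:\mathbb{R}^n\times\Omega\to\mathbb{R}$. The constraints are imposed either at every point of an arbitrary set $\Omega$, or almost everywhere (a.e.) on a finite measure space $(\Omega,\mathcal F,\mu)$. For both formulations, Shapiro [23, Propositions 3.4 and 3.5] proved that there is no duality gap if all Lagrangians are proper, convex and lower semicontinuous and the set of optimal solutions has the form

$$\mathrm{Sol}(P)=A+\mathcal L, \tag{1.2}$$

with $A$ nonempty and bounded and $\mathcal L$ a linear subspace. Related earlier results are in [17, 20]. Later extensions to locally convex spaces ([14], [11, Corollary 3.2]) keep convexity and ask that the recession cone of the problem be a subspace, which in $\mathbb{R}^n$ is again (1.2). Other conditions use information about the individual constraints (see, e.g., [4] and [22, Section 21]) and are not considered here.

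We weaken both the convexity assumption and (1.2). The latter is replaced by the requirement that, for some $k$,

$$H_c^k(\mathrm{Sol}(P))\neq 0, \tag{1.3}$$

where $H_c^k$ denotes cohomology with compact supports. Equivalently, $\mathbb{R}^n\setminus\mathrm{Sol}(P)$ does not have the homology of a point. For closed convex sets, (1.2) and (1.3) are the same condition, so the gain concerns nonconvex problems.

If the Lagrangians are lower semicontinuous, (1.3) alone forces the level sets of some Lagrangian to change their cohomology near the optimal value (Proposition 4.1). For locally Lipschitz Lagrangians, the optimal value is therefore a limit of their generalized critical values (Proposition 4.3). Our main result, Proposition 4.2, gives strong duality when such changes do not occur above the infimum of any Lagrangian. It needs no constraint qualification or compactness, and it contains the theorem of [23]. Proposition 4.4 shows that, under its assumptions on the Lagrangians, (1.3) is the weakest sufficient condition on the topological type of $\mathrm{Sol}(P)$. We end with the corresponding minimax theorem.

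## 2. Weak duality

We work in the conic framework of [23]. Let $\mathcal Y$ be a linear space, $\mathcal Y^*$ a linear space of linear functionals on $\mathcal Y$, $K\subset\mathcal Y$ a nonempty convex cone and $G:\mathbb{R}^n\to\mathcal Y$. The primal problem is

$$(P)\qquad \operatorname*{Min}_{x\in\mathbb{R}^n} f(x)\quad\text{subject to}\quad G(x)\in K.$$

Put $K^*:=\{\lambda\in\mathcal Y^*:\langle\lambda,\gamma\rangle\le0,\ \gamma\in K\}$ and $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$. The dual problem is

$$(D)\qquad \operatorname*{Max}_{\lambda\in K^*}\Big\{\psi(\lambda):=\inf_{x\in\mathbb{R}^n}L(x,\lambda)\Big\}.$$

We fix a set $\Gamma\subset K^*$ and use the following assumptions.

**Assumption (A1)** If $\gamma\in\mathcal Y$ and $\langle t,\gamma\rangle\le0$ for all $t\in\Gamma$, then $\gamma\in K$.

**Assumption (A2)** All functions $L(\cdot,\lambda)$, $\lambda\in K^*$, are lower semicontinuous.

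For $\Gamma=K^*$, (A1) is the first assumption of [23]. The second assumption of [23] is (A2) together with properness and convexity.

Both formulations of (1.1) satisfy (A1), with $G(x):=g(x,\cdot)$ and $K$ the cone of nonpositive functions. In the first, $\mathcal Y=\mathbb{R}^\Omega$, the space $\mathcal Y^*$ consists of the finitely supported functions, and $\Gamma$ is the set of point evaluations. In the second, $\mathcal Y=L_p(\Omega,\mathcal F,\mu)$ is assumed to contain every $g(x,\cdot)$. It is paired with $\mathcal Y^*=L_q(\Omega,\mathcal F,\mu)$, $1/p+1/q=1$, and $\Gamma$ is the set of characteristic functions of measurable sets.

By (A1),

$$\phi(x):=\sup_{\lambda\in K^*}L(x,\lambda)=\begin{cases}f(x),&\text{if }G(x)\in K,\\ +\infty,&\text{otherwise.}\end{cases} \tag{2.1}$$

Thus $\mathrm{val}(P)=\inf\phi$, and $\mathrm{Sol}(P)$ denotes the set of points where $\phi$ is finite and minimal. Under (A2) the function $\phi$ is lower semicontinuous and $\mathrm{Sol}(P)$ is closed.

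Let $K_m^*$ be the set of nonnegative combinations of at most $m$ elements of $\Gamma$, with $K_0^*=\{0\}$. Let $(D_m)$ be the problem of maximizing $\psi$ over $K_m^*$. In the first formulation, a multiplier in $K_m^*$ involves at most $m$ constraints. From (2.1) we get the weak duality relations

$$\mathrm{val}(D_m)\le\mathrm{val}(D)\le\mathrm{val}(P). \tag{2.2}$$

## 3. Cohomology of level sets

In this section a *space* is a locally closed subset of a Euclidean space, i.e., the intersection of an open and a closed set. By $H_c^j(Z)$ we denote the sheaf (equivalently, Alexander–Spanier) cohomology of a space $Z$ with compact supports and integer coefficients. We write $H_c^*(Z)=0$ if all these groups vanish, as they do for $Z=\emptyset$. We use only the following standard facts (see [6, Chapters II and IV], [18, Chapters II and III] and [24, Chapter 6]).

**(H1)** Proper continuous maps induce homomorphisms of the groups $H_c^j$, and properly homotopic maps induce the same ones. Moreover, $H_c^{j+p}(Z\times\mathbb{R}^p)\cong H_c^j(Z)$, and $H_c^0(Z)\ne0$ if $Z$ is nonempty and compact.

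**(H2)** If $C$ is closed in $Z$, there is an exact sequence

$$\cdots\to H_c^j(Z\setminus C)\to H_c^j(Z)\to H_c^j(C)\to H_c^{j+1}(Z\setminus C)\to\cdots.$$

**(H3)** Let $C_i\subset Z_i$ be closed subsets of a space $X$, and let the pairs $(Z_i,C_i)$ be directed downward by inclusion, with intersection $(Z,C)$. Then $H_c^j(Z\setminus C)$ is the direct limit of the groups $H_c^j(Z_i\setminus C_i)$. This is the continuity of Čech cohomology, applied in the one-point compactification of $X$.

**(H4)** Let $\pi:E\to W$ be a continuous map of spaces, with $W\subset\mathbb{R}^p$. If $H_c^m(E)\ne0$, then $H_c^j(\pi^{-1}(w))\neq0$ for some $w\in W$ and $j\ge m-p$. In particular, $H_c^m(W)=0$ for $m>p$.

**(H5)** (Alexander duality) If $S\subset\mathbb{R}^n$ is closed, then $H_c^k(S)\cong\widetilde H_{n-k-1}(\mathbb{R}^n\setminus S)$. Here $\widetilde H$ is reduced singular homology and $\widetilde H_{-1}(\emptyset)=\mathbb Z$.

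Property (H4) comes from the Leray spectral sequence $H_c^i(W;R^j\pi_!\mathbb Z)\Rightarrow H_c^{i+j}(E)$. Its terms vanish for $i>p$, and the stalk of $R^j\pi_!\mathbb Z$ at $w$ is $H_c^j(\pi^{-1}(w))$. It is important below that $\pi$ need not be proper.

We first record the elementary relation between (1.2) and (1.3).

**PROPOSITION 3.1** *Let $S\subset\mathbb{R}^n$ be closed.* (i) *If $S=A+\mathcal L$, with $A$ nonempty and bounded and $\mathcal L$ a linear subspace of dimension $k$, then $H_c^k(S)\ne0$.* (ii) *If $S$ is convex and has no such representation for any $k$, then $H_c^*(S)=0$.*

*Proof* (i) The closed set $S\cap\mathcal L^\perp$ is the orthogonal projection of $A$ onto $\mathcal L^\perp$, so it is nonempty and compact. Since $S$ is homeomorphic to $(S\cap\mathcal L^\perp)\times\mathbb{R}^k$, (H1) applies.

(ii) We may assume that $S\neq\emptyset$. If the recession cone $C$ of $S$ were a subspace, we would have $S=(S\cap C^\perp)+C$ with $S\cap C^\perp$ bounded [22, Theorem 8.4]. Hence there is $d\in C$ with $-d\notin C$. By [22, Theorem 8.3], a line parallel to $d$ meets $S$ in a closed half-line or not at all. By (H5), all groups $H_c^j$ of a closed half-line vanish. Now apply (H4) to the projection of $S$ along $d$. ■

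For a lower semicontinuous function $u$ on a space $X$, we write $[u\le b]$ for its closed level set and put $[a<u\le b]:=[u\le b]\setminus[u\le a]$. By (H2), the cohomology of the latter set measures how the cohomology of the level sets changes between $a$ and $b$. The next proposition is the key step. It says that taking the supremum of a quasiconcave family creates no new changes.

**PROPOSITION 3.2** *Let $X$ be a space, $\Lambda$ a nonempty convex subset of a linear space and $h:X\times\Lambda\to\mathbb{R}\cup\{+\infty\}$. Suppose that every $h(\cdot,\lambda)$ is lower semicontinuous, and that every $h(x,\cdot)$ is quasiconcave and lower semicontinuous on line segments. Put $u:=\sup_{\lambda\in\Lambda}h(\cdot,\lambda)$. If $a<b$ are real numbers and $H_c^k([a<u\le b])\ne0$, then there are $\lambda\in\Lambda$ and $j\ge k$ such that*

$$H_c^j([a<h(\cdot,\lambda)\le b])\neq0.$$

*Proof* For a nonempty polytope $\Pi\subset\Lambda$, let $u_\Pi:=\sup_{\lambda\in\Pi}h(\cdot,\lambda)$. The closed pairs $([u_\Pi\le b],[u_\Pi\le a])$ are directed downward, with intersection $([u\le b],[u\le a])$. By (H3) we can fix $\Pi$ such that

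$$H_c^k([a<u_\Pi\le b])\ne0. \tag{3.1}$$

Let $W$ be the relative interior of $\Pi$, viewed as an open convex subset of $\mathbb{R}^p$, $p=\dim\Pi$. It is homeomorphic to $\mathbb{R}^p$. Every point of $\Pi$ is approached along a segment by points of $W$. Lower semicontinuity on segments therefore gives $u_\Pi=\sup_{w\in W}h(\cdot,w)$.

The function $h$ is jointly lower semicontinuous on $X\times W$. Indeed, let $h(x_0,w_0)>s$, and let $e_1,\dots,e_p$ be the coordinate vectors. For small $r>0$, the inequality $h(x_0,w)>s$ holds at $w_0$ and at the points $w_0\pm re_i\in W$. At these finitely many points it persists when $x_0$ is replaced by any $x$ in a neighborhood of $x_0$. By quasiconcavity it then holds on their convex hull, which is a neighborhood of $w_0$.

For $s\in\{a,b\}$, consider the closed subsets

$$C_s:=[u_\Pi\le s]\times W\quad\subset\quad E_s:=\{(x,w)\in X\times W: h(x,w)\le s\}$$

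of $X\times W$. We claim that

$$H_c^*(E_s\setminus C_s)=0. \tag{3.2}$$

Project $E_s\setminus C_s$ to $X$. If $u_\Pi(x)\le s$, the fiber over $x$ is empty. Otherwise it is $W\setminus U$, where $U:=\{w\in W:h(x,w)>s\}$ is nonempty, open and convex. Since $U$ is contractible, (H5) gives $H_c^*(W\setminus U)=0$. Thus (3.2) follows from (H4).

Now let $M:=E_b\setminus C_a$. The set $E_a\setminus C_a$ is closed in $M$, with complement $E_b\setminus E_a$. The set $C_b\setminus C_a$ is also closed in $M$, with complement $E_b\setminus C_b$. Using (H2) and (3.2) twice, and then (H1), we obtain

$$H_c^{k+p}(E_b\setminus E_a)\cong H_c^{k+p}(M)\cong H_c^{k+p}(C_b\setminus C_a)\cong H_c^k([a<u_\Pi\le b]).$$

The last group is nonzero by (3.1). It remains to apply (H4) to the projection of $E_b\setminus E_a$ to $W$, whose fiber over $w$ is $[a<h(\cdot,w)\le b]$. ■

The cancellation (3.2) is borrowed from the inversion formula for the Fourier–Sato transform [18, Section 3.7]. For $h$ affine in $\lambda$, a close relative of Proposition 3.2 is a result of Berkouk and Petit [3, Proposition 4.4], which detects a nonzero sheaf on a vector space by its direct images with compact supports under linear forms.

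To bound the number of constraints we use a variant of Helly's topological theorem [16], proved by the usual exact sequence argument.

**PROPOSITION 3.3** *Let $B\subset\mathbb{R}^n$ be a space and let $B_t$, $t\in\Gamma$, be closed subsets of $B$. For $T\subset\Gamma$ put $B_T:=\bigcap_{t\in T}B_t$, with $B_\emptyset:=B$. If $H_c^k(B_\Gamma)\ne0$, then there are $l\ge k$ and $T\subset\Gamma$ such that $|T|\le n-l$ and $H_c^l(B_T)\neq0$.*

*Proof* By (H3) there is a finite set $T$ such that $H_c^l(B_T)\ne0$ for some $l\ge k$. Take $T$ minimal with this property. For disjoint $I,J\subset T$, put $B(I,J):=B_I\setminus\bigcup_{t\in J}B_t$. If $t\in T\setminus(I\cup J)$, then (H2) gives the exact sequence

$$H_c^{j}(B(I,J))\to H_c^{j}(B(I\cup\{t\},J))\to H_c^{j+1}(B(I,J\cup\{t\}))\to H_c^{j+1}(B(I,J)). \tag{3.3}$$

We have

$$H_c^j(B(I,J))=0\quad\text{if } I\cup J\ne T\text{ and } j\ge k+|J|. \tag{3.4}$$

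For $J=\emptyset$ this is the minimality of $T$. The general case follows by induction on $|J|$, since the third group in (3.3) vanishes when the second and fourth do.

Next, $H_c^{l+|J|}(B(T\setminus J,J))\ne0$ for all $J\subset T$. This holds for $J=\emptyset$. To pass from $J$ to $J\cup\{t\}$, take $I=T\setminus(J\cup\{t\})$ and $j=l+|J|$ in (3.3). The first group vanishes by (3.4), so the second embeds in the third.

For $J=T$ we get a space in $\mathbb{R}^n$ with nonzero cohomology in degree $l+|T|$. By (H4), $l+|T|\le n$. ■

We now introduce the property that replaces convexity. We call a lower semicontinuous function $u:X\to\mathbb{R}\cup\{+\infty\}$ *regular* if

$$H_c^*([a<u\le b])=0\quad\text{whenever}\quad \inf u<a<b<+\infty. \tag{3.5}$$

For a locally Lipschitz function $u:\mathbb{R}^n\to\mathbb{R}$, let $\partial u$ and $u^\circ$ denote Clarke's generalized gradient and directional derivative [9]. A real number $c$ is a *generalized critical value* of $u$ if there are points $x_i$ and vectors $\xi_i\in\partial u(x_i)$ such that

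$$u(x_i)\to c\quad\text{and}\quad(1+\|x_i\|)\,\|\xi_i\|\to0.$$

Regularity can be checked without computing cohomology. Part (ii) below is the classical deformation argument of Cerami [7] and Chang [8], with attention paid to properness.

**PROPOSITION 3.4** *Let $u:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be lower semicontinuous.*

(i) *Suppose that for every real $a>\inf u$ there is a homeomorphism $\Phi$ of $\mathbb{R}^n$ such that $u(\Phi(0))<a$ and $u\circ\Phi$ is convex on every half-line issuing from $0$. Then $u$ is regular.*

(ii) *Suppose that $u$ is real valued and locally Lipschitz. If $[a,b]$ contains no generalized critical value of $u$, then $H_c^*([a<u\le b])=0$. In particular, $u$ is regular if it has no generalized critical value greater than $\inf u$.*

*Proof* In both cases we construct a proper homotopy of $\mathbb{R}^n$ that starts at the identity, maps each of $[u\le a]$ and $[u\le b]$ into itself, and ends with a map sending $[u\le b]$ into $[u\le a]$. The inclusion $[u\le a]\subset[u\le b]$ is then a proper homotopy equivalence, and (H1) and (H2) give $H_c^*([a<u\le b])=0$.

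(i) Fix $\inf u<a<b$. We may assume that $\Phi$ is the identity. Choose $\tau\in(0,1)$ with $(1-\tau)u(0)+\tau b\le a$. Since $u(sx)\le(1-s)u(0)+su(x)$, the maps $x\mapsto sx$, with $s$ decreasing from $1$ to $\tau$, form the required homotopy.

(ii) Let $N:=\{x:a\le u(x)\le b\}$. By assumption there is $\delta>0$ such that $(1+\|x\|)\|\xi\|\ge2\delta$ for all $x\in N$ and $\xi\in\partial u(x)$. For $x\in N$, let $\xi_x$ be the element of least norm in $\partial u(x)$, and put $v_x:=-(1+\|x\|)\xi_x/\|\xi_x\|$. Then

$$u^\circ(x;v_x)=\max_{\xi\in\partial u(x)}\langle\xi,v_x\rangle\le-2\delta.$$

By upper semicontinuity of $u^\circ$, there is an open neighborhood $V_x$ of $x$ such that $u^\circ(y;v_x)\le-\delta$ and $\|v_x\|\le2(1+\|y\|)$ for $y\in V_x$.

Use a smooth partition of unity to combine the constant fields $v_x$ on $V_x$ with the zero field on $\mathbb{R}^n\setminus N$. The resulting smooth field $v$ satisfies $\|v(y)\|\le2(1+\|y\|)$, so its flow $\eta_s$ exists for all $s\in\mathbb{R}$. Since $u^\circ(y;\cdot)$ is sublinear, $u^\circ(y;v(y))$ is nonpositive everywhere and at most $-\delta$ on $N$.

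The function $s\mapsto u(\eta_s(x))$ is locally Lipschitz, and its derivative is at most $u^\circ(\eta_s(x);v(\eta_s(x)))$ almost everywhere. Hence $u$ does not increase along the flow, and $\eta_\sigma$ maps $[u\le b]$ into $[u\le a]$ for $\sigma:=(b-a)/\delta$. Finally, the map $(s,x)\mapsto\eta_s(x)$ is proper on $[0,\sigma]\times\mathbb{R}^n$, because the preimage of a compact set $C$ is the compact set $\{(s,\eta_{-s}(y)):s\in[0,\sigma],\ y\in C\}$. ■

Part (i) covers lower semicontinuous convex functions, with $\Phi$ a translation. It also covers lower semicontinuous functions that are geodesically convex for a complete Riemannian metric of nonpositive sectional curvature on $\mathbb{R}^n$, with $\Phi$ an exponential map.

Part (ii) covers $C^1$ functions that satisfy a Polyak–Łojasiewicz inequality $\|\nabla u\|^2\ge\kappa(u-\inf u)$ with $\kappa>0$. It also covers $C^1$ functions with bounded level sets whose stationary points are all global minimizers.

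## 4. Strong duality

We return to problems $(P)$ and $(D)$, with $\phi$ defined in (2.1). The first result involves no substitute for convexity.

**PROPOSITION 4.1** *Let* (A1) *and* (A2) *hold. If $a<b$ are real numbers and $H_c^k([a<\phi\le b])\ne0$, then there are $\lambda\in K^*_{n-k}$ and $j\ge k$ such that*

$$H_c^j([a<L(\cdot,\lambda)\le b])\ne0. \tag{4.1}$$

*In particular, if $H_c^k(\mathrm{Sol}(P))\ne0$, then such $\lambda$ and $j$ exist for $b=\mathrm{val}(P)$ and every real $a<b$.*

*Proof* The function $f=L(\cdot,0)$ is lower semicontinuous, so $B:=[a<f\le b]$ is locally closed. For $t\in\Gamma$, the set

$$B_t:=\{x\in B:\langle t,G(x)\rangle\le0\}=\{x\in B: L(x,st)\le b\ \text{ for all } s\ge0\}$$

is closed in $B$ by (A2). By (A1), $B_\Gamma=[a<\phi\le b]$. Proposition 3.3 gives $l\ge k$ and a set $T\subset\Gamma$ with at most $n-k$ elements such that $H_c^l(B_T)\ne0$.

Let $\Lambda\subset K^*_{n-k}$ be the convex cone generated by $T$, with $\Lambda=\{0\}$ if $T$ is empty. For $u:=\sup_{\lambda\in\Lambda}L(\cdot,\lambda)$ we have $[a<u\le b]=B_T$. Each function $L(x,\cdot)$ is affine or identically $+\infty$. Hence Proposition 3.2 applies, and it yields (4.1) with $\lambda\in\Lambda$ and $j\ge l$.

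For the last assertion, $\mathrm{Sol}(P)$ is nonempty, so $b=\mathrm{val}(P)$ is finite and $[a<\phi\le b]=\mathrm{Sol}(P)$. ■

**Assumption (A3)** All functions $L(\cdot,\lambda)$, $\lambda\in K^*$, are regular in the sense of (3.5).

No uniformity in $\lambda$ is required. For example, the homeomorphisms in Proposition 3.4(i), or the Polyak–Łojasiewicz constants, may depend on $\lambda$ in an arbitrary way. We can now state the main result.

**PROPOSITION 4.2** *Let* (A1)–(A3) *hold. Suppose that $H_c^k(\mathrm{Sol}(P))\ne0$ or, more generally, that $H_c^k([\phi\le b])\neq0$ for some $b\in\mathbb{R}$. Then $\mathrm{Sol}(P)$ is nonempty and*

$$\mathrm{val}(P)=\mathrm{val}(D)=\mathrm{val}(D_{n-k}). \tag{4.2}$$

*Proof* The first hypothesis is the case $b=\mathrm{val}(P)$ of the second. Put $d:=\mathrm{val}(D_{n-k})$. Since $[\phi\le b]$ is nonempty, (2.2) gives

$$d\le\mathrm{val}(D)\le\mathrm{val}(P)\le b.$$

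It therefore suffices to show that $[\phi\le d]$ is nonempty. This also shows that $d$ is finite, because $\phi>-\infty$. There is nothing to prove if $d=b$, so let $d<b$.

For every $a\in(d,b)$ we have

$$H_c^k([a<\phi\le b])=0. \tag{4.3}$$

Otherwise Proposition 4.1 would give $\lambda\in K^*_{n-k}$ satisfying (4.1). Since $\inf L(\cdot,\lambda)\le d<a$, this would contradict (A3).

The pairs $([\phi\le b],[\phi\le a])$, $a\in(d,b)$, have intersection $([\phi\le b],[\phi\le d])$. By (4.3) and (H3), $H_c^k([\phi\le b]\setminus[\phi\le d])=0$. By (H2), the nonzero group $H_c^k([\phi\le b])$ then embeds in $H_c^k([\phi\le d])$. Hence $[\phi\le d]\neq\emptyset$. ■

In view of Propositions 3.1(i) and 3.4(i), Shapiro's theorem is the case of convex Lagrangians, with $k=\dim\mathcal L$. For convex problems, the reduction to at most $n$ constraints goes back to the Helly-type theorems of [2, 5].

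The number $n-k$ in (4.2) cannot be lowered. Minimize $x_1+\dots+x_{n-k}$ subject to $-x_i\le0$, $i\le n-k$. The solution set is a $k$-dimensional subspace, and $\psi(\lambda)>-\infty$ only for $\lambda=(1,\dots,1)$.

A simple nonconvex illustration is

$$\operatorname*{Min}_{x\in\mathbb{R}^3}\ x_1^2x_2^2+x_3\quad\text{subject to}\quad x_1^2x_2^2+2\omega x_3-\omega^2\le0,\quad\omega\in[-1,1].$$

There is no Slater point. The solution set is the union of the first two coordinate axes. It is not homeomorphic to a convex set, so no homeomorphic change of variables makes the problem convex. Its complement is homotopy equivalent to a sphere with four punctures, so (1.3) holds with $k=1$.

The Lagrangians of this problem have the form $\kappa x_1^2x_2^2+\alpha x_3+\beta$ with $\kappa\ge1$. If $\alpha\ne0$, there is no generalized critical value. If $\alpha=0$, the identity $\langle\nabla_xL,x\rangle=4(L-\beta)$ shows that the only one is the infimum $\beta$. Thus (A3) holds and Proposition 4.2 applies.

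When (A3) fails, Proposition 4.1 still gives information about the optimal value.

**PROPOSITION 4.3** *Let* (A1) *hold, let every $L(\cdot,\lambda)$, $\lambda\in K^*$, be real valued and locally Lipschitz, and let $H_c^k(\mathrm{Sol}(P))\ne0$. Then:*

(i) *For every $\varepsilon>0$ there is $\lambda\in K^*_{n-k}$ such that $L(\cdot,\lambda)$ has a generalized critical value in $[\mathrm{val}(P)-\varepsilon,\mathrm{val}(P)]$.*

(ii) *Let $\delta\ge0$. If, for all $\lambda\in K^*_{n-k}$, every generalized critical value $c\le\mathrm{val}(P)$ of $L(\cdot,\lambda)$ satisfies $c\le\psi(\lambda)+\delta$, then $\mathrm{val}(P)-\mathrm{val}(D)\le\delta$.*

*Proof* For (i), apply Propositions 4.1 and 3.4(ii) with $b=\mathrm{val}(P)$ and $a=b-\varepsilon$. Under the hypothesis of (ii), the multiplier obtained in (i) satisfies $\psi(\lambda)\ge\mathrm{val}(P)-\varepsilon-\delta$. Now let $\varepsilon\downarrow0$. ■

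The use of critical values in place of extremal values in nonconvex duality appears in Ekeland [12]. By (H5), (1.3) is a linking condition of the kind used in critical point theory (cf. [1]). For finitely many smooth constraints and a bounded solution set, stationary points of Lagrangians with values close to $\mathrm{val}(P)$ can also be obtained by the exterior penalty method [13]. That argument rests on compactness, which is not available here.

If the Lagrangians are quadratic, possibly indefinite, the value in (i) is attained at a stationary point. Indeed, let $u$ be quadratic with Hessian $Q$, and let $\nabla u(x_i)\to0$. The range of the affine map $\nabla u$ is closed, so $u$ has a stationary point $\bar x$. With $Q^\dagger$ the pseudoinverse,

$$u(x_i)-u(\bar x)=\tfrac12\langle Q^\dagger\nabla u(x_i),\nabla u(x_i)\rangle\to0.$$

Thus, for every quadratic SIP satisfying (1.3), $\mathrm{val}(P)$ is a limit of values $L(x,\lambda)$ with $\lambda\in K^*_{n-k}$ and $\nabla_xL(x,\lambda)=0$.

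In general the behavior at infinity cannot be ignored. Consider

$$\operatorname*{Min}_{x\in\mathbb{R}^2}\ x_2\quad\text{subject to}\quad -x_2-e^{x_1}/\omega\le0,\quad\omega=1,2,\dots. \tag{4.4}$$

Here $\mathrm{val}(P)=0$ and $\mathrm{Sol}(P)=\mathbb{R}\times\{0\}$, so even (1.2) holds. The Lagrangians are $\alpha x_2-\beta e^{x_1}$, where either $\beta>0$ or $(\alpha,\beta)=(1,0)$. None has a stationary point, and all their level sets $[L(\cdot,\lambda)\le b]$ are contractible. Nevertheless $\mathrm{val}(D)=-\infty$. The generalized critical value predicted by Proposition 4.3 is $0$, and it occurs for $\alpha=0$ as $x_1\to-\infty$. So (A3) cannot be replaced by contractibility of level sets, or by the absence of nonoptimal stationary points.

Nor can (1.3) be dropped. Minimize $x_1$ subject to $-\omega x_1-x_2\le0$, $\omega=0,1,2,\dots$. The solution set is a half-line and every Lagrangian is a nonconstant linear function, so both (4.2) and Proposition 4.3(i) fail. In fact, under (A1)–(A3) every topological type excluded by (1.3) is compatible with a duality gap.

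**PROPOSITION 4.4** *Let $S\subset\mathbb{R}^n$ be nonempty and closed, with $H_c^*(S)=0$. Then there is a SIP in $\mathbb{R}^{n+1}$, with an extended real valued objective and countably many constraints, that satisfies* (A1)–(A3) *and has $\mathrm{Sol}(P)=S\times\{0\}$, $\mathrm{val}(P)=0$ and $\mathrm{val}(D)=-1$.*

*Proof* Write the points of $\mathbb{R}^{n+1}$ as $(x,z)$, and let $R:=\{(se_1,1):s\ge0\}$. Let $f$ equal $0$ on $S\times\{0\}$, $-1$ on $R$ and $+\infty$ elsewhere. Impose the constraints $z(\omega-x_1)\le0$ for all $\omega=1,2,\dots$. All points of $S\times\{0\}$ are feasible and no point of $R$ is. This gives the stated $\mathrm{Sol}(P)$ and $\mathrm{val}(P)$.

A Lagrangian vanishes on $S\times\{0\}$, and on $R$ it equals $-1+\sum_\omega\lambda(\omega)(\omega-s)$. Each of its level sets is therefore the union of two disjoint closed sets. One is empty or equal to $S\times\{0\}$, and the other is empty or a closed half-line. Thus (A2) holds and all groups $H_c^j$ of all level sets vanish, which gives (A3) by (H2). Finally, $\psi(0)=-1$, and $\psi(\lambda)=-\infty$ for $\lambda\in K^*\setminus\{0\}$. ■

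We conclude with the minimax problem

$$\operatorname*{Min}_{x\in X}\Big\{\phi(x):=\sup_{\omega\in\Omega}h(x,\omega)\Big\}, \tag{4.5}$$

where $h:X\times\Omega\to\mathbb{R}\cup\{+\infty\}$.

**Assumption (B1)** $X$ is a nonempty locally closed subset of $\mathbb{R}^n$.

**Assumption (B2)** $\Omega$ is a nonempty convex set in a linear space.

**Assumption (B3)** Every function $h(\cdot,\omega)$ is lower semicontinuous and regular on $X$.

**Assumption (B4)** Every function $h(x,\cdot)$ is quasiconcave on $\Omega$ and lower semicontinuous on line segments.

**PROPOSITION 4.5** *Let* (B1)–(B4) *hold, and suppose that $H_c^k([\phi\le b])\ne0$ for some $k$ and some $b\in\mathbb{R}$. Then* (4.5) *has a finite optimal value, this value is attained, and*

$$\min_{x\in X}\,\sup_{\omega\in\Omega}h(x,\omega)=\sup_{\omega\in\Omega}\,\inf_{x\in X}h(x,\omega).$$

*Proof* Let $d$ denote the right-hand side. Then $d\le\inf\phi\le b$, and we must show that $[\phi\le d]\neq\emptyset$. This is clear if $d=b$. Otherwise, for $a\in(d,b)$, every $h(\cdot,\omega)$ has infimum less than $a$. Hence (B3) and Proposition 3.2 give (4.3) for the present function $\phi$. The last paragraph of the proof of Proposition 4.2 now applies without change. ■

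A real valued concave function is lower semicontinuous on line segments. Taking for $b$ the optimal value and using Propositions 3.1(i) and 3.4(i), we see that Proposition 4.5 contains the minimax theorem of [23, Proposition 3.6]. The topological minimax theorems of [10, 15, 19, 21] combine connectedness or contractibility conditions with a compactness assumption. Problem (4.4) shows that contractible level sets are no longer enough when that assumption is replaced by (1.2).
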